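# Semidefinite Descriptions of the Convex Hull of Non-Negative Semi-Orthogonal Matrices: A Limit on Extreme Point Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extreme point pursuit replaces a constant modulus set by its convex hull. Liu, Liu, Ma, Shao and So observed that no expression for this hull is known for the $n\times r$ non-negative semi-orthogonal matrices. We determine the least size of a semidefinite description of the hull, exact or approximate, up to a constant factor in the exponent. Let $2\le r<n$, $k=n-r$ and $s=\min\{r,k\}$. For $0\le\varepsilon\le\varepsilon_0$, where $\varepsilon_0>0$ is an absolute constant, the smallest relaxation with Frobenius error $\varepsilon\sqrt s$ has log-size
$$\Theta\big(\log n+\min\{k\log(2n/k),\ s\log(1/\varepsilon)\}\big).$$
In particular, the exact hull needs size $2^{\Theta(n)}$ already for two columns. For $r\ge2$, it has polynomial size if and only if $n-r$ is bounded. The lower bounds use no complexity assumption, and the matching constructions use only linear and second-order cone constraints.

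## 1 Introduction

Liu, Liu, Ma, Shao and So [1, 2] developed extreme point pursuit (EXPP), which minimizes a penalized objective over the convex hull of a constant modulus (CM) set. One of their sets does not fit this scheme. The non-negative semi-orthogonal matrix (NSOM) set, which underlies orthogonal non-negative matrix factorization, has no known expression for its hull. Part II of their study [2] therefore uses a larger constraint set together with a non-smooth penalty. Other treatments of NSOMs, through error bounds [3, 4] or support updates [5], also avoid the hull. This leaves open whether a compact description of the hull, or of a close approximation, could restore the original form of EXPP.

We show how far such an improvement can go with semidefinite constraints and auxiliary variables. For $2\le r\le n/2$, an exact description has size $2^{\Theta(n)}$. In the same range, an error of a sufficiently small constant times $\sqrt r$ still requires size $2^{\Omega(r)}$, although error $\sqrt{2r}$ is trivial to achieve. More generally, we obtain lower and upper bounds whose logarithms agree up to an absolute constant factor, for all $2\le r<n$ and all normalized errors below an absolute constant. To our knowledge, no superpolynomial lower bound was previously known for this hull.

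The lower bounds come from an error bound that links NSOMs to packing problems. They also use a smoothing technique from recent work on the perfect matching polytope [7]. The upper bounds come from new formulations based on randomized counters and on hashing. Section 2 reviews EXPP and states the problem. Section 3 presents the results and their consequences for EXPP. Section 4 concludes. The Appendix contains the longer proofs and a comparison with prior techniques.

## 2 A Recap of EXPP and the Problem Statement

Write $[n]=\{1,\dots,n\}$, and let $x_j$ be the $j$th column of $X$. Distances between matrices are Frobenius distances, and logarithms have base two. The NSOM set and its hull are
$$\mathcal S_+^{n,r}=\{X\in\mathbb R_+^{n\times r}\mid X^\top X=I\},\qquad \mathcal K^{n,r}=\operatorname{conv}(\mathcal S_+^{n,r}).$$
Thus an NSOM has non-negative unit columns with disjoint supports. To minimize $f$ over $\mathcal S_+^{n,r}$, the studies [1, 2] consider
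$$\min_{X\in\mathcal X}\ f(X)+\lambda h(X),\tag{1}$$
where $\mathcal X\supseteq\mathcal S_+^{n,r}$ is convex. The original EXPP takes $\mathcal X=\mathcal K^{n,r}$ and $h(X)=r-\|X\|_F^2$. This choice is exact whenever $f$ has an $L$-Lipschitz gradient and $\lambda>L/2$ [1, Theorem 1].

Two cases of the hull are simple.

1. *Square matrices.* The set $\mathcal K^{n,n}$ consists of the doubly stochastic matrices.

2. *One column.* We have
$$\mathcal K^{n,1}=\{x\ge0\mid \|x\|_2\le1\le\mathbf 1^\top x\}.\tag{2}$$
Indeed, any $x$ on the right lies between $x/\|x\|_1$ and $x/\|x\|_2$, which both belong to the hull.

We study the remaining cases, and write
$$2\le r<n,\qquad k=n-r,\qquad s=\min\{r,k\}.$$

A *description of size $R$* represents a set as an affine image of an affine section of the cone of $R\times R$ positive semidefinite (PSD) matrices. Its coefficients may be arbitrary real numbers. This model includes linear and second-order cone formulations with auxiliary variables. The least size is known as the semidefinite extension complexity.

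A *$\delta$-relaxation* is a convex set $\mathcal X\supseteq\mathcal S_+^{n,r}$ such that $\operatorname{dist}(X,\mathcal K^{n,r})\le\delta$ for all $X\in\mathcal X$. Define
$$R(n,r,\varepsilon)=\text{the least size of a description of an }\varepsilon\sqrt s\text{-relaxation}.$$
The case $\varepsilon=0$ concerns the hull itself.

To see why $\sqrt s$ is the right scale, note that an NSOM has at most $s$ columns with more than one non-zero entry. Replace each of them by a coordinate vector in its support. The result is a partial permutation matrix at distance at most $\sqrt{2s}$. Hence the partial permutation polytope, enlarged by a ball of that radius, gives
$$R(n,r,\sqrt2)=O(nr).\tag{3}$$

## 3 Size Analysis of the Convex Hull

The first subsection states the main result. The second and third establish the lower bound, and the fourth gives the upper bound. The last returns to EXPP.

### 3.1 The Trade-Off Between Size and Accuracy

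With the convention $\log(1/0)=\infty$, let
$$\Psi(n,r,\varepsilon)=\log n+\min\{k\log(2n/k),\ s\log(1/\varepsilon)\}.$$

**Theorem 1 (size of NSOM relaxations).** *There are absolute constants $c,C,\varepsilon_0>0$ such that, for all $2\le r<n$ and $0\le\varepsilon\le\varepsilon_0$,*
$$c\,\Psi(n,r,\varepsilon)\le\log R(n,r,\varepsilon)\le C\,\Psi(n,r,\varepsilon).$$

Since $k\log(2n/k)\ge\log n$, the exact case takes a simpler form.

**Corollary 1 (the exact hull).** *For $2\le r<n$, the least size of a description of $\mathcal K^{n,r}$ is $(2n/k)^{\Theta(k)}$. This is $2^{\Theta(n)}$ when $r\le n/2$. Along any sequence of pairs with $2\le r<n$, it is polynomial in $n$ if and only if $n-r$ is bounded.*

For the last assertion, observe that $k\log(2n/k)$ is at least $\frac k2\log n$ when $k\le\sqrt n$, and at least $\sqrt n$ otherwise.

### 3.2 Example: Exact Packing

A *packing system* has $n'$ items with positive integer weights $w_i$, and $r'$ bins with positive integer capacities $T_j$, where
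$$\sum_iw_i=\sum_jT_j.$$
Each bin has a set $A_j\subseteq[n']$ of admissible items. Let $W$ be the largest weight or capacity, and let $E=\sum_j|A_j|$.

A *packing* is a family $S=(S_j)$ of disjoint sets $S_j\subseteq A_j$. It may leave items unused. Bin $j$ is *exact* if $w(S_j):=\sum_{i\in S_j}w_i$ equals $T_j$. Let $\operatorname{bad}(S)$ count the other bins, whether underfull or overfull. A packing with $\operatorname{bad}(S)=0$ is *exact*, and it necessarily uses every item.

Suppose that $r'\le r$ and $n'-r'\le k$. Identify the items with the first $n'$ rows and the bins with the first $r'$ columns. Define the affine function
$$\Delta(X)=\sum_{j\le r'}\Big(T_j-\sum_{i\in A_j}\sqrt{T_jw_i}\,x_{ij}\Big).$$
Let $\xi_j(S)\in\mathbb R^n$ have entries $\sqrt{w_i/T_j}$ on $S_j$ and zeros elsewhere.

If $S$ is exact, the vectors $\xi_j(S)$ are orthonormal. As $n-n'\ge r-r'$, we can complete them with coordinate vectors to an NSOM $X^S$, and $\Delta(X^S)=0$. The following error bound is a converse.

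**Lemma 1.** *Given $X\in\mathcal S_+^{n,r}$, define the packing $S_j=A_j\cap\operatorname{supp}(x_j)$. Then*
$$\sum_{j\le r'}T_j\|x_j-\xi_j(S)\|_2^2\le2\Delta(X),\qquad \operatorname{bad}(S)\le18W\Delta(X).$$

*Proof of Lemma 1:* Write $\xi_j=\xi_j(S)$. We have $\Delta(X)=\sum_jT_j(1-\xi_j^\top x_j)$, and
$$\sum_jT_j\|x_j-\xi_j\|_2^2=\sum_jT_j+\sum_jw(S_j)-2\sum_jT_j\xi_j^\top x_j.$$
Disjointness gives $\sum_jw(S_j)\le\sum_jT_j$, which proves the first inequality. If bin $j$ is not exact, integrality gives
$$\|x_j-\xi_j\|_2\ge\Big|1-\sqrt{w(S_j)/T_j}\Big|\ge\frac1{3T_j}.$$
Such a bin contributes at least $1/(9W)$ to the sum. ∎

### 3.3 A Lower Bound for NSOM Relaxations

The *PSD rank* of a non-negative matrix $M$ is the least order of PSD matrices $Q_\alpha,P_\pi$ such that $M_{\alpha\pi}=\operatorname{tr}(Q_\alpha P_\pi)$.

Let $\beta>0$ and $\Lambda\ge1$. We call a packing system *$(\beta,\Lambda,\rho)$-hard* if there are finitely many cost arrays $c^\alpha_{ij}\in[0,1]$ and exact packings $S^\pi$ with the following properties. Here $c^\alpha(S)=\sum_j\sum_{i\in S_j}c^\alpha_{ij}$.

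- **(H1)** $c^\alpha(S)+\Lambda\operatorname{bad}(S)\ge\beta$ for every $\alpha$ and every packing $S$.
- **(H2)** The matrix $M_{\alpha\pi}=c^\alpha(S^\pi)-\beta/2$ has PSD rank at least $\rho+1$.

**Lemma 2.** *Suppose that a $(\beta,\Lambda,\rho)$-hard system has $r'\le r$ and $n'-r'\le k$. Put $\mu=18W\Lambda+2WE/\beta$. If*
$$\delta\le\frac{\beta}{8\mu W\sqrt E},$$
*then every description of a $\delta$-relaxation has size at least $\rho$.*

*Proof of Lemma 2:* Let $G_\alpha\in\mathbb R^{n\times r}$ have entries $c^\alpha_{ij}\sqrt{T_j/w_i}$ at admissible pairs and zeros elsewhere. Then $\|G_\alpha\|_F^2\le WE$. Set
$$L_\alpha(X)=\langle G_\alpha,X\rangle+\mu\Delta(X).$$
Take $X\in\mathcal S_+^{n,r}$ and its packing $S$ from Lemma 1. By that lemma, (H1), and the inequality $u\le\beta/4+u^2/\beta$,
$$\begin{aligned}\langle G_\alpha,X\rangle&\ge c^\alpha(S)-\sqrt{2WE\,\Delta(X)}\\&\ge\beta-18W\Lambda\,\Delta(X)-\frac\beta4-\frac{2WE}\beta\Delta(X).\end{aligned}$$
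Hence $L_\alpha\ge3\beta/4$ on $\mathcal K^{n,r}$.

The gradient of $L_\alpha$ has norm at most $\sqrt{WE}+\mu W\sqrt E\le2\mu W\sqrt E$. Therefore $L_\alpha-\beta/2$ is non-negative on any $\delta$-relaxation. Its value at $X^{S^\pi}$ is $M_{\alpha\pi}$. The claim follows from (H2) and the factorization theorem, which is Fact 1 in Appendix A. ∎

Two resources limit the use of Lemma 2: the excess $n'-r'$ and the number $r'$ of bins. The next two lemmas economize on one each.

**Lemma 3 (small excess).** *There are absolute constants $\gamma>0$ and $D,t_0,m_0\in\mathbb N$, with $m_0$ even, such that the following holds. For every integer $t\ge t_0$ and even $m\ge m_0$, there is a $(\gamma t/2,\,D,\,m^{\gamma t/8})$-hard system with*
$$n'-r'\le2t,\qquad r'\le3tm^D,\qquad W\le D.$$
*Every bin has $|A_j|\le2m^D$ and $w(A_j)>T_j$. Every item is admissible for at least two and at most $2m^D$ bins.*

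**Lemma 4 (few bins).** *There is an absolute constant $C_0\ge1$ such that, for all integers $t\ge t_0$ and $b\ge1$, there is a $(\gamma t/2,\,C_0b,\,2^{\gamma t/8})$-hard system with*
$$n',E\le C_0t,\qquad r'\le2\lceil C_0t/b\rceil,\qquad W\le2^{C_0b}.$$

Their proofs are in Appendices B and C.

*Proof of the lower bound in Theorem 1:* Write $R=R(n,r,\varepsilon)$, $\delta=\varepsilon\sqrt s$ and $\ell=\log(1/\varepsilon)$. Substituting Lemmas 4 and 3 into Lemma 2 gives an absolute constant $C_1\ge D$ such that the following hold for $t\ge t_0$.

- **(A)** If an integer $b\ge1$ satisfies $C_0t\le\min\{k,b\lfloor r/2\rfloor\}$ and $\delta\le2^{-C_1b}\sqrt t$, then $\log R\ge\gamma t/8$.
- **(B)** If $2t\le k$, and an even $m\ge m_0$ satisfies $3tm^D\le r$ and $\delta\le m^{-C_1}\sqrt t$, then $\log R\ge(\gamma t/8)\log m$.

Set $\varepsilon_0=4^{-C_1}/(12C_0C_1)$.

First, every relaxation has dimension at least $n-1$, because the first column of an NSOM can be any coordinate vector. Thus $R^2\ge n-1$, and
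$$\log R\ge\tfrac14\log n.\tag{4}$$

Second, let $x=\min\{k,s\ell\}$, so that $x\ge s$. We claim that
$$\log R=\Omega(x).\tag{5}$$
Take $t=\lfloor x/(6C_0C_1)\rfloor$. If $t<t_0$, then $x$ is bounded and (4) suffices. Otherwise, take
$$b=\Big\lceil\frac{C_0t}{\lfloor r/2\rfloor}\Big\rceil\le1+\frac{3C_0t}r\le1+\frac\ell{2C_1}.$$
Then
$$2^{-C_1b}\sqrt t\ge2^{-C_1}\sqrt{\frac{\varepsilon s}{12C_0C_1}}\ge\varepsilon\sqrt s,$$
and (A) proves (5). If $r\le k$, then $\log(2n/k)\le2$, so (4) and (5) finish the proof.

Finally, suppose that $k<r$, so $s=k$. Put $y=\min\{r/k,1/\varepsilon\}$. The minimum in $\Psi$ is at most $k\log(4y)$. If $k<2t_0$, then (4) suffices. If $y$ is below a large absolute constant, then (4) and (5) suffice.

Otherwise, take $t=\lfloor k/2\rfloor\ge k/3$, and let $m\ge m_0$ be the largest even integer not exceeding $y^{1/(2C_1)}$. We have
$$3tm^D\le\tfrac32k\sqrt y\le r,\qquad m^{-C_1}\sqrt t\ge\sqrt{k/(3y)}\ge\varepsilon\sqrt k.$$
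Now (B) gives $\log R=\Omega(k\log(4y))$. Together with (4), this proves the bound. ∎

### 3.4 Matching Descriptions

The upper bound in Theorem 1 follows from the next result.

**Theorem 2 (descriptions of the NSOM hull).** *Let $2\le r<n$.*

*(a) The hull $\mathcal K^{n,r}$ has a description of size $(2n/k)^{O(k)}$.*

*(b) For $0<\varepsilon\le1/2$, some $\varepsilon\sqrt s$-relaxation has a description of size $n^{O(1)}\varepsilon^{-O(s)}$.*

*Both descriptions use only linear and second-order cone constraints.*

The proof is in Appendix D. The difficulty in (b) is to keep the exponent of $n$ independent of $s$.

When $r$ is small, we could track the column norms while scanning the rows. Doing so on a sufficiently fine grid takes $(n/\varepsilon)^{O(r)}$ states. We use unbiased random counters instead, whose accuracy does not deteriorate with $n$.

When $k$ is small, an NSOM is a permutation matrix outside one $2k\times k$ block. Enumerating the position of this block costs $(2n/k)^{O(k)}$. We enumerate only a hashed version of the position, and require consistency over a family of hash functions.

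### 3.5 Insights and Further Remarks for EXPP

For linear $f$, EXPP over the true hull is exact for every $\lambda>0$. Theorem 1 quantifies what a small penalty parameter demands of any other constraint set.

**Corollary 2.** *Let $2\le r<n$, $0<\varepsilon\le\varepsilon_0$ and $K,\lambda>0$. Let $\mathcal X\supseteq\mathcal S_+^{n,r}$ be convex, and let $h\le H$ on $\mathcal X$, where $H>0$. Suppose that, for every $f=\langle G,\cdot\rangle$ with $\|G\|_F=K$, the optimal value of (1) equals the minimum of $f$ over $\mathcal S_+^{n,r}$. If*
$$\lambda H\le\varepsilon K\sqrt s,$$
*then every description of $\mathcal X$ has size at least $2^{c\Psi(n,r,\varepsilon)}$.*

*Proof of Corollary 2:* Take $X\in\mathcal X\setminus\mathcal K^{n,r}$, and let $Y$ be its projection onto $\mathcal K^{n,r}$. For $G=K(Y-X)/\|Y-X\|_F$, the point $Y$ minimizes $f$ over the hull. Hence $f(X)+\lambda H\ge f(Y)$, that is, $K\|Y-X\|_F\le\lambda H$. So $\mathcal X$ is an $\varepsilon\sqrt s$-relaxation. ∎

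The EXPP penalty has $H=r$. Thus, for $2\le r\le n/2$, exactness for all these objectives at some $\lambda\le\varepsilon_0K/\sqrt r$ forces size $2^{\Omega(r)}$.

The projection onto the hull, also left open in [2], is obstructed by the familiar Partition reduction. Take two bins of equal capacity, with every item admissible. By Lemma 1, the minimum of $\Delta$ over $\mathcal K^{n,2}$ is zero if the weights can be split evenly, and at least $1/(18W)$ otherwise. The projection of $-\tau\nabla\Delta$ minimizes $\tau\Delta(X)+\|X\|_F^2/2$, so it minimizes $\Delta$ to within $1/\tau$. Take $\tau=72W$. Since projection is non-expansive, polynomially many bits of input and output precision then decide Partition. Computing the projection to that precision is therefore NP-hard, even for $r=2$.

## 4 Conclusion

For $2\le r<n$ and normalized error at most $\varepsilon_0$, we determined the least size of a semidefinite relaxation of the NSOM hull up to a constant factor in the exponent. In this model, the compact hull description that EXPP calls for does not exist unless $r=1$ or $n-r$ is bounded. We did not optimize the constants, and our $\varepsilon_0$ is small. The range between $\varepsilon_0$ and the value $\sqrt2$ in (3) remains undetermined.

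## Appendix

### A. Some Basic Results

We use the following known results.

**Fact 1 (factorization [10]).** Suppose that $\mathcal X$ has a description of size $R$. Evaluate finitely many affine functions that are non-negative on $\mathcal X$ at finitely many points of $\mathcal X$. The resulting matrix has PSD rank at most $R+1$.

**Fact 2 (combining descriptions; cf. [14, 15]).** Take finitely many non-empty compact convex sets with given descriptions. Their product, intersection, Minkowski sum and joint convex hull each have a description whose size is at most a constant times the total size. The convex hull of the source–sink paths in an acyclic digraph is its unit flow polytope, which needs one inequality per arc.

**Fact 3 (Grigoriev [12], Schoenebeck [13]).** There are constants $a>0$ and $d_0\in\mathbb N$ with the following property. Choose $d_0N$ independent uniformly random equations $u_iu_ju_l=\pm1$ in $u\in\{\pm1\}^N$, each on three distinct variables. With probability tending to one as $N\to\infty$:

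1. Every assignment violates at least one third of the equations.
2. There is a linear functional $\tilde{\mathbb E}$ on functions of $u$, with $\tilde{\mathbb E}1=1$, that takes values in $\{0,\pm1\}$ on monomials. It maps the left side of each equation to its right side, and $\tilde{\mathbb E}p^2\ge0$ whenever $\deg p\le aN$.

**Fact 4 (permutations of subsets; see [20]).** Let $m\ge6$ be even. Let $\mathsf P_\pi$ be the matrix by which a uniformly random permutation $\pi$ of $[m]$ acts on the $m/2$-subsets. For every real matrix $G$ of the same order,
$$\operatorname{Var}_\pi\langle G,\mathsf P_\pi\rangle\le\|G\|_F^2/(m-1).$$
Indeed, this representation is the sum of the trivial representation and pairwise inequivalent absolutely irreducible representations of dimensions $d_j\ge m-1$. By Schur orthogonality, the variance equals $\sum_j\|G_j\|_F^2/d_j$, where the $G_j$ are the corresponding diagonal blocks of $G$.

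### B. Proof of Lemma 3

**A constraint problem on a graph.** For $z\in\{\pm1\}^t$ and $I\subseteq[t]$, write $\chi_I(z)=\prod_{e\in I}z_e$.

**Lemma 5.** *There are constants $\gamma>0$ and $D\in\mathbb N$ such that, for every large $t$, the following exist:*

- *a simple graph with edge set $[t]$ and degrees $1\le d_v\le D$;*
- *for each node $v$, a $\{0,1\}$-valued function $\phi_v$ of the signs $z_e$ on its edges;*
- *a linear functional $\tilde{\mathbb E}$ on functions of $z\in\{\pm1\}^t$.*

*With $\Phi=\sum_v\phi_v$, they satisfy $\Phi\ge\gamma t$ everywhere, and*
$$\tilde{\mathbb E}1=1,\qquad\tilde{\mathbb E}\Phi=0,\qquad|\tilde{\mathbb E}\chi_I|\le1,\qquad\tilde{\mathbb E}p^2\ge0\ \text{ if }\deg p\le\gamma t.$$

*Proof of Lemma 5:* Apply Fact 3 with $N=\lfloor t/(3d_0)\rfloor$, and set $D=108d_0$. Delete every equation containing a variable that occurs more than $D$ times. By Markov's inequality, a given equation is deleted with probability at most $9d_0/D=1/12$. So, with probability at least one half, at most one sixth of the equations are deleted. Fix an instance for which this and Fact 3 hold. Every assignment still violates at least $d_0N/6$ equations.

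Take the incidence graph of the variables and the remaining equations, without isolated nodes. At a variable node, let $\phi_v$ indicate that the incident signs are not all equal. At an equation node, let it indicate that they violate the equation. Add isolated edges, with $\phi_v=0$ at their ends, until there are $t$ edges.

Given $z$, assign to each variable the sign on one of its edges. This violates at most $D\Phi(z)$ equations, so $\Phi\ge d_0N/(6D)$.

To define $\tilde{\mathbb E}$, substitute for each edge its variable, or $1$ for an added edge, and apply the functional of Fact 3. All the claims hold for a small enough constant $\gamma$. ∎

**The packing system.** Label the two ends of every edge by $+1$ and $-1$. Create the following items and bins.

- Edge $e$ has $m$ items $(e,i)$, $i\in[m]$, of weight one. It has $m-2$ bins $(e,j)$ of capacity one, each admitting these $m$ items.
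- Node $v$ has $m^{d_v}-1$ *fillers* of weight $d_v$. For each tuple $l=(l_e)_{e\ni v}\in[m]^{d_v}$, it has a bin $(v,l)$ of capacity $d_v$. This bin admits the fillers of $v$ and the items $(e,l_e)$, $e\ni v$.

Since $\sum_vd_v=2t$, the total weight equals the total capacity. The excess $n'-r'$ equals $2t$ minus the number of nodes. The other numerical bounds in Lemma 3 follow by direct counting.

Let $\mathcal A$ be the set of pairs $(U,V)$ with
$$U\subseteq[m],\quad|U|=m/2,\qquad V\subseteq[m-2],\quad|V|=m/2-1.$$
The cost arrays are indexed by $\alpha=(U_e,V_e)_e\in\mathcal A^t$. At the end of $e$ labelled $\sigma$, we say that item $(e,i)$ *reads* $\sigma$ if $i\in U_e$, and reads $-\sigma$ otherwise. The costs are as follows.

- Item $(e,i)$ in bin $(e,j)$ costs one if exactly one of $i\in U_e$ and $j\in V_e$ holds, and zero otherwise.
- Each edge item in bin $(v,l)$ costs $\phi_v/d_v$, where $\phi_v$ is evaluated at the readings at $v$ of the items $(e,l_e)$, $e\ni v$.
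- Fillers cost zero.

**Verification of (H1).** Fix $\alpha$ and a packing $S$. An exact bin of node $v$ holds either one filler or all of its $d_v$ edge items. If all bins of $v$ are exact, at least one is of the second kind, because there are too few fillers. Select one such bin.

Call an edge *clean* if its own bins are exact and have zero cost, and all bins of both its ends are exact. The number of other edges is at most
$$D\operatorname{bad}(S)+(\text{total cost in edge bins}).$$
For a clean edge $e$, its own bins hold $m-2$ items, of which exactly $m/2-1$ lie in $U_e$. The remaining two items lie in the bins selected at its ends. Exactly one of these two lies in $U_e$, so their readings agree. Let $z_e$ be the common reading, and choose $z_e$ arbitrarily on the other edges.

A node with only clean edges incurs cost at least $\phi_v(z)$. Every edge that is not clean touches two nodes. Hence
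$$\gamma t\le\Phi(z)\le2c^\alpha(S)+2D\operatorname{bad}(S).$$
This is (H1) with $\beta=\gamma t/2$ and $\Lambda=D$.

**The exact packings.** Let $\mathcal G$ be the set of bijections $[m-2]\cup\{*_{+1},*_{-1}\}\to[m]$. For $\pi\in\mathcal G^t$, define $S^\pi$ as follows. Put item $(e,\pi_e(j))$ in bin $(e,j)$, and send item $(e,\pi_e(*_\sigma))$ to the end labelled $\sigma$. At each node, put the received items in the bin indexed by their tuple. Put one filler in each remaining bin. This packing is exact, and $c^\alpha(S^\pi)\le tm$.

For $\pi\in\mathcal G$ and $\sigma=\pm1$, let $\nu_{\pi,\sigma}$ be the distribution on $\mathcal A$ obtained by choosing $V$ uniformly and setting $U=\pi(V\cup\{*_\sigma\})$. For $\pi\in\mathcal G^t$ and $z\in\{\pm1\}^t$, let $\nu_{\pi,z}$ be the product of the distributions $\nu_{\pi_e,z_e}$.

On the support of $\nu_{\pi,z}$, all edge bins of $S^\pi$ have zero cost, and both ends of $e$ read $z_e$. Therefore
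$$\mathbb E_{\alpha\sim\nu_{\pi,z}}M_{\alpha\pi}=\Phi(z)-\gamma t/4\qquad\text{for all }\pi,z.\tag{6}$$

Put $\theta=4/(m-1)$, where $m\ge6$. Write $\nu_{\pi,\sigma}(g)$ for the mean of $g$ under $\nu_{\pi,\sigma}$, and $\mathbb Eg$ for its uniform mean. For $g:\mathcal A\to\mathbb R$, either sign $\sigma$, and uniform $\pi\in\mathcal G$, we have
$$\mathbb E_\pi\,\nu_{\pi,\sigma}(g)=\mathbb Eg,\qquad\operatorname{Var}_\pi\,\nu_{\pi,\sigma}(g)\le\theta\,\mathbb Eg^2.\tag{7}$$

The identity holds by symmetry. For the variance, let $N_1=\binom m{m/2}$ and $N_2=\binom{m-2}{m/2-1}\ge N_1/4$. Identify the domain of $\pi$ with $[m]$. Let $G$ have entry $g(U,V)/N_2$ at position $(U,V\cup\{*_\sigma\})$ and zeros elsewhere. Then $\nu_{\pi,\sigma}(g)=\langle G,\mathsf P_\pi\rangle$ and $\|G\|_F^2\le4\,\mathbb Eg^2$, so Fact 4 applies.

**Verification of (H2).** The next lemma is a binary variant of the smoothing theorem in [7]. We include a direct proof.

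**Lemma 6.** *Let $Q_\alpha$, $\alpha\in\mathcal A^t$, be PSD matrices of a common order with $\|Q_\alpha\|_F\le B$. There are $\pi\in\mathcal G^t$ and a PSD block matrix $Z=(Z_{IJ})_{I,J\subseteq[t]}$ with $\|Z\|_F\le2^tB$ such that, for all $z$,*
$$\mathbb E_{\alpha\sim\nu_{\pi,z}}Q_\alpha=\sum_{I,J}\theta^{(|I|+|J|)/4}\chi_I(z)\chi_J(z)Z_{IJ}.$$

*Proof of Lemma 6:* For PSD matrices $A_1,A_2$, we have the Powers–Størmer type inequality [21]
$$\|(A_1-A_2)^2\|_F\le\|A_1^2-A_2^2\|_F.\tag{8}$$
Indeed, if $v$ is a unit eigenvector of $A_1-A_2$ with eigenvalue $\eta$, then
$$|v^\top(A_1^2-A_2^2)v|=|\eta|\,v^\top(A_1+A_2)v\ge\eta^2.$$
Squaring and summing over an orthonormal eigenbasis gives (8).

Consider one coordinate, and a PSD-valued function $Z$ on $\mathcal A$. For $\pi\in\mathcal G$, set
$$Z_\pm=\nu_{\pi,\pm1}(Z),\qquad F_0=\tfrac12\big(Z_+^{1/2}+Z_-^{1/2}\big),\qquad F_1=\tfrac12\big(Z_+^{1/2}-Z_-^{1/2}\big).$$
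Let $Z'(\pi)=[F_0,\ \theta^{-1/4}F_1]^\top[F_0,\ \theta^{-1/4}F_1]$. This matrix is PSD, and for $\sigma=\pm1$,
$$[I,\ \theta^{1/4}\sigma I]\;Z'(\pi)\;[I,\ \theta^{1/4}\sigma I]^\top=(F_0+\sigma F_1)^2=\nu_{\pi,\sigma}(Z).\tag{9}$$
Since $F_0^2+F_1^2=(Z_++Z_-)/2$ and $\theta\le1$, inequality (8) gives
$$\|Z'(\pi)\|_F=\|F_0^2+\theta^{-1/2}F_1^2\|_F\le\tfrac12\|Z_++Z_-\|_F+\tfrac14\theta^{-1/2}\|Z_+-Z_-\|_F.$$

Let $\omega^2=\mathbb E\|Z\|_F^2$. Apply (7) entrywise, together with Jensen's inequality. The two terms on the right have root mean squares over $\pi$ at most $\omega$ and $\omega/2$, respectively. Thus $\mathbb E_\pi\|Z'(\pi)\|_F^2\le4\omega^2$.

Starting from $Q$, apply this operation to coordinates $1,\dots,t$ in turn. At step $e$, hold $\pi_1,\dots,\pi_{e-1}$ and $\alpha_{e+1},\dots,\alpha_t$ fixed. By (9) and linearity of expectation, the final matrix satisfies the claimed identity for every $\pi$. Its mean squared norm is at most $4^tB^2$, so some $\pi$ meets the norm bound. ∎

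Now suppose that $M_{\alpha\pi}=\operatorname{tr}(Q_\alpha P_\pi)$ with factors of order $R$. We first rescale the factors, in the spirit of [11]. Restrict them to the range of $\sum_\pi P_\pi$, and choose $\bar P\in\operatorname{conv}\{P_\pi\}$ of largest determinant. After a congruence, we may assume that $\bar P=I$. First-order optimality gives $\operatorname{tr}P_\pi\le R$. Moreover,
$$\|Q_\alpha\|_F\le\operatorname{tr}(Q_\alpha\bar P)\le\max_\pi M_{\alpha\pi}\le tm.$$

By Lemma 6 and (6), for some $\pi$,
$$\Phi-\gamma t/4=\sum_{I,J}\theta^{(|I|+|J|)/4}\operatorname{tr}(P_\pi Z_{IJ})\,\chi_I\chi_J.$$
The matrix $(\operatorname{tr}(P_\pi Z_{IJ}))_{I,J}$ is PSD, and its entries have magnitude at most $2^ttmR$. The terms with $|I|,|J|\le\gamma t$ therefore form a sum of squares of polynomials of degree at most $\gamma t$. There are at most $4^t$ other terms. Applying $\tilde{\mathbb E}$ yields
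$$-\gamma t/4\ge-4^t\,\theta^{\gamma t/4}\,2^t\,tmR,$$
and hence
$$R\ge\frac\gamma{4m}\,8^{-t}\Big(\frac{m-1}4\Big)^{\gamma t/4}.$$

Choose an even $m_0\ge6$ such that $\frac18(\frac{m-1}4)^{\gamma/4}\ge m^{3\gamma/16}$ for all $m\ge m_0$. For a large enough absolute constant $t_0$, we obtain $R\ge m^{\gamma t/8}+1$ whenever $t\ge t_0$. This is (H2), and Lemma 3 is proved. ∎

### C. Proof of Lemma 4

Take the system of Lemma 3 with $m=m_0$, and call it the old system. Its exact packings are the $0/1$ solutions of
$$\sum_{j:\,i\in A_j}y_{ij}=1\quad\text{for every item }i,\qquad\sum_{i\in A_j}w_iy_{ij}=T_j\quad\text{for every bin }j.$$
Write these equations as $\sum_va_{ev}y_v=\tau_e$. There are $O(t)$ equations and variables, and each variable occurs in exactly two equations. With $L=2Dm_0^D$, we have
$$0<\tau_e<\sum_va_{ev}\le L.$$

**The new system.** Split the equations into as few groups of size at most $b$ as possible. A group involves at most $bL$ variables. Call a variable *shared* if it occurs in two different groups.

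Assign a digit position $p(e)$ to each equation, and $p(v)$ to each shared variable, so that the positions within any one group are distinct. Each object conflicts with $O(b)$ others, so a greedy assignment uses $O(b)$ positions. Let $B=L+1$.

For each group $g$, create two bins $g$ and $g'$. With $\kappa_g=\sum_{v\text{ shared, in }g}B^{p(v)}$, their capacities are
$$T_g=\kappa_g+\sum_{e\in g}\tau_eB^{p(e)},\qquad T_{g'}=\kappa_g+\sum_{e\in g}\Big(\sum_va_{ev}-\tau_e\Big)B^{p(e)}.$$

For each variable $v$ in $g$, create an item $(g,v)$ admissible for $g$ and $g'$. Its weight is $\sum_{e\in g}a_{ev}B^{p(e)}$, plus $B^{p(v)}$ if $v$ is shared.

For each variable $v$ shared by groups $g$ and $h$, create two more items of weight $B^{p(v)}$. One is admissible for $g'$ and $h$, and the other for $h'$ and $g$. The four items of $v$ are then the edges of the cycle $g,g',h,h'$.

All weights and capacities are positive, and their totals agree. Also $n',E=O(t)$ and $W\le2^{O(b)}$. No carry occurs when weights admissible for one bin are added in base $B$. So a bin is exact if and only if every digit is correct.

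**Costs and (H2).** For $v=(i,j)$, let $g$ be the group containing the equation of old bin $j$. Charge $c^\alpha_{ij}$ for putting $(g,v)$ in bin $g$. All other placements are free.

An old exact packing gives a new one of the same cost. Put $(g,v)$ in $g$ if $y_v=1$, and in $g'$ otherwise. For each shared variable, give its two extra items to the two remaining bins of its cycle. The matrix in (H2) is thus unchanged.

**Verification of (H1).** Take any new packing $S$. Call a group *good* if both of its bins are exact. Let $y_v^g$ indicate that $(g,v)$ lies in bin $g$. If $g$ is good, the equation digits show that $y^g$ satisfies every equation of $g$.

Suppose that $v$ is shared by good groups $g$ and $h$. By digit $p(v)$, each of the four bins of its cycle holds exactly one of the four items. Only the two cyclic orientations achieve this, and both give $y_v^g=y_v^h$.

Let $y_v$ be this common value if all groups containing $v$ are good, and zero otherwise. Then $y$ uses each old item at most once, so it defines an old packing $S^\circ$. Its cost is at most that of $S$. An old bin is exact unless one of its variables occurs in a group that is not good. Consequently,
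$$\operatorname{bad}(S^\circ)\le bL\operatorname{bad}(S).$$
The old (H1) now gives the new (H1) with $\Lambda=DLb$. ∎

### D. Proof of Theorem 2

We use Fact 2 throughout. Its constructions preserve the use of only linear and second-order cone constraints.

**Part (a).** Form a digraph with nodes $(j,I)$, where $0\le j\le r$ and $I\subseteq[n]$. Its arcs are
$$(j-1,I)\to(j,I\cup J),\qquad\emptyset\ne J\subseteq[n]\setminus I.$$
Send a unit flow $(p_a)$ from $(0,\emptyset)$ to $(r,[n])$. Give each arc $a$ a vector $x^a\ge0$, supported on its set $J$, with
$$\|x^a\|_2\le p_a\le\mathbf 1^\top x^a.$$
Let $x_j$ be the sum of these vectors over layer $j$.

Every NSOM arises from a single path. Conversely, (2) and a path decomposition of the flow show that every feasible $X$ lies in $\mathcal K^{n,r}$. The size is $O(nr3^n)$, which proves (a) when $r\le k$.

Suppose that $k<r$. A *block* is a triple $(H,\mathbf 1_I,\mathbf 1_J)$ with $I\subseteq[n]$, $J\subseteq[r]$, $|I|=2k$ and $|J|=k$. Here $H\in\mathbb R^{n\times r}$ is an NSOM on $I\times J$ and zero elsewhere.

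Every NSOM equals $H+Y$ for some block and some permutation matrix $Y$ on $I^c\times J^c$. To see this, enlarge the column supports to a partition of $[n]$. At most $k$ parts are not singletons. Choose $J$ to include their columns, and let $I$ be the union of the parts indexed by $J$.

Conversely, $H+Y\in\mathcal K^{n,r}$ for every block and every doubly stochastic $Y$ on $I^c\times J^c$. So $\mathcal K^{n,r}$ is the convex hull of $\binom n{2k}\binom rk$ sets, each a product of $\mathcal K^{2k,k}$ and a polytope of doubly stochastic matrices. Each has size $2^{O(k)}+O(n^2)$. This proves (a).

For part (b), it suffices to construct a compact convex set within Hausdorff distance $O(\varepsilon\sqrt s)$ of the hull. We then rescale $\varepsilon$ by a constant and add a Euclidean ball, at an extra size of $O(nr)$.

**Part (b) when $r\le k$.** Let $q=\lceil\varepsilon^{-4}\rceil$. Consider a process that writes a matrix $Y$ row by row and maintains counters $c_1,\dots,c_r$, initially zero.

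At each row, a policy chooses a column $j$ and a value $\xi\in[0,1]$ with $qn\xi^2\in\mathbb Z$. A non-zero value is allowed only if $c_j\le q$. The row becomes $\xi e_j^\top$. The counter $c_j$ then increases by $\lfloor q\xi^2\rfloor$ or $\lceil q\xi^2\rceil$, at random, with mean $q\xi^2$. The policy does not control this rounding. Note that $c_j\le2q$ always.

Let $\mathcal P$ be the set of matrices $\mathbb EY$ over all randomized policies whose final counters satisfy
$$\mathbb E\sum_j(c_j-q)^2\le2rq.\tag{10}$$
This set has the standard occupation-measure description [22]. Use one non-negative variable for the probability of each combination of row, counter vector and action, and impose conservation of probability. Every solution is realized by a policy. Both $\mathbb EY$ and (10) are linear in these variables. The size is
$$O\big(nr(qn+1)(2q+1)^r\big)=n^{O(1)}\varepsilon^{-O(r)}.$$

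Under any policy, $c_j-q\|y_j\|_2^2$ evolves as a martingale. The conditional variance of each counter increment is at most its conditional mean. At the end, therefore,
$$\mathbb E\big(c_j-q\|y_j\|_2^2\big)^2\le\mathbb Ec_j\le2q.\tag{11}$$

*Every point of $\mathcal P$ is near the hull.* By (10) and (11),
$$\mathbb E\sum_j(\|y_j\|_2-1)^2\le\mathbb E\sum_j(\|y_j\|_2^2-1)^2\le8r/q.$$
Each outcome $Y$ is non-negative with disjoint column supports. We claim that
$$\operatorname{dist}(Y,\mathcal S_+^{n,r})\le3\Big[\sum_j(\|y_j\|_2-1)^2\Big]^{1/2}.\tag{12}$$

Normalize the non-zero columns, and reserve one support row for each. If there are $p$ zero columns, replace them by coordinate vectors on $p$ distinct unreserved rows. This conflicts with at most $p$ other columns. Replace each of those by the coordinate vector on its reserved row. The replacements move the matrix by at most $\sqrt{3p}$, and $p\le\sum_j(\|y_j\|_2-1)^2$. This proves (12).

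Jensen's inequality now gives $\operatorname{dist}(\mathbb EY,\mathcal K^{n,r})\le3\sqrt{8r/q}$.

*Every NSOM is near $\mathcal P$.* Round the entries of an NSOM $X$ down to the allowed grid, obtaining $X'$. Then
$$\|X-X'\|_F^2\le r/q,\qquad1-1/q\le\|x_j'\|_2^2\le1.$$
Use the policy that writes the next row of $X'$ when it is allowed, and zero otherwise.

Let $\hat c_j$ be the counter that the same roundings would produce if no row were refused. Its mean lies in $[q-1,q]$, and its variance is at most $q$. Either $c_j=\hat c_j$ or $q<c_j\le\hat c_j$. Hence $\mathbb E(c_j-q)^2\le q+1$, and (10) holds.

If an entry of column $j$ is refused, then $c_j>q$, and
$$\|x_j'-y_j\|_2^2\le1-\|y_j\|_2^2\le\big(c_j-q\|y_j\|_2^2\big)/q.$$
Otherwise $y_j=x_j'$. By (11),
$$\|X'-\mathbb EY\|_F^2\le r\sqrt{2/q}=O(\varepsilon^2r).$$
Thus $\mathcal P$ is within Hausdorff distance $O(\varepsilon\sqrt r)$ of the hull.

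**Part (b) when $k<r$.** Put $N=r-k$. If $N<k/\varepsilon^2$, then $n\le3k/\varepsilon^2$ and part (a) suffices. So assume that $N\ge k/\varepsilon^2$.

*Step 1: discretizing the blocks.* We construct a finite family $\mathcal F$ of blocks by color coding [16]. Fix $O(e^{2k}k\log n)$ colorings $[n]\to[2k]$ such that every $2k$-set receives distinct colors under one of them. Independent random colorings have this property with positive probability. For each non-empty $T\subseteq[2k]$, fix an $\varepsilon$-net of the non-negative unit vectors in $\mathbb R^T$, consisting of at most $(3/\varepsilon)^{2k}$ such vectors.

For one coloring, scan the columns in order, recording the set of used colors and the number of selected columns. A column may be skipped. If it is selected, add it to $J$, and choose a non-empty set $T$ of unused colors and a vector $g$ in its net. Then, for each color $u\in T$ in turn, choose a row of that color. Add this row to $I$, and give it the entry $g_u$ in the current column. Finish with $k$ selected columns and all colors used.

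These choices are the paths of an acyclic digraph with $n^{O(1)}\varepsilon^{-O(k)}$ arcs. The resulting block is a linear function of the path. Let $\mathcal F$ be the union over the colorings. Then $\operatorname{conv}(\mathcal F)$ has size $n^{O(1)}\varepsilon^{-O(k)}$. Every block is within $\varepsilon\sqrt k$ of a member of $\mathcal F$ with the same $I$ and $J$.

*Step 2: attaching the permutation part.* Let
$$\mathcal R=\{(H,a,b,Y)\mid(H,a,b)\in\operatorname{conv}(\mathcal F),\ Y\ge0,\ Y\mathbf 1=\mathbf 1-a,\ Y^\top\mathbf 1=\mathbf 1-b\}.$$
Write $w=(a,b)\in[0,1]^{n+r}$. Its entries sum to $3k$.

Set $q=\lceil k/\varepsilon^2\rceil$. Take a universal family of $O(n^2)$ hash functions $\varphi:[n+r]\to[q]$, so that any two distinct indices collide under at most a fraction $1/q$ of them [17]. Let $\mathcal R_\varphi$ be the convex hull of the points of $\mathcal R$ for which the sum of $w$ over every bucket of $\varphi$ is an integer. These points form at most $\binom{q+3k}{3k}=\varepsilon^{-O(k)}$ affine sections of $\mathcal R$. Define
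$$\mathcal P=\Big\{H+Y\ \Big|\ (H,a,b,Y)\in\bigcap_\varphi\mathcal R_\varphi\Big\}.$$
This polytope has the required size. By Step 1, every NSOM is within $\varepsilon\sqrt k$ of $\mathcal P$, because an integral $w$ has integral bucket sums.

*Step 3: rounding.* Take $(\bar H,\bar a,\bar b,\bar Y)$ in the intersection, and write $\bar w=(\bar a,\bar b)$. By averaging, some $\varphi$ satisfies
$$\sum_{u\ne v:\ \varphi(u)=\varphi(v)}\bar w_u\bar w_v\le9k^2/q\le9\varepsilon^2k.$$
Express our point as the mean of a random $(H,a,b,Y)\in\mathcal R$ with integral bucket sums for this $\varphi$. Integrality implies
$$w_u(1-w_u)\le\operatorname{dist}(w_u,\mathbb Z)\le\sum_{v\ne u:\ \varphi(v)=\varphi(u)}w_v.$$
So $\eta_u:=\mathbb E[w_u(1-w_u)]$ is at most the corresponding sum of the $\bar w_v$. It is also at most $\bar w_u$. Multiplying the two bounds and summing over $u$ gives $\|\eta\|_2\le3\varepsilon\sqrt k$.

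Given $(H,a,b,Y)$, draw a block $(H',\mathbf 1_I,\mathbf 1_J)\in\mathcal F$ with conditional mean $(H,a,b)$. Let $Y^\circ$ be $Y$ with the rows in $I$ and the columns in $J$ set to zero. Then
$$0\le\mathbb E[y_{ij}-y^\circ_{ij}]\le\mathbb E[a_iy_{ij}]+\mathbb E[b_jy_{ij}].$$
The two terms on the right form non-negative matrices. The first has row sums $\eta_i$, and the second has column sums $\eta_{n+j}$. Therefore
$$\|\bar Y-\mathbb EY^\circ\|_F\le2\|\eta\|_2\le6\varepsilon\sqrt k.\tag{13}$$

Regard $Y^\circ$ as an $N\times N$ matrix on $I^c\times J^c$. Its row and column deficits,
$$d=\mathbf 1-Y^\circ\mathbf 1,\qquad d'=\mathbf 1-(Y^\circ)^\top\mathbf 1,$$
are non-negative and have a common sum $\tau$. We have $\tau\le3k$, because the entries of $Y$ sum to $N$ and each deleted row or column has sum at most one. The matrix
$$Y'=\frac{Y^\circ+(d\mathbf 1^\top+\mathbf 1d'^\top)/N}{1+\tau/N}$$
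is doubly stochastic. Since $\|Y^\circ\|_F\le\sqrt N$,
$$\|Y'-Y^\circ\|_F\le\frac\tau N\|Y^\circ\|_F+\frac{\|d\|_2+\|d'\|_2}{\sqrt N}\le\frac{9k}{\sqrt N}\le9\varepsilon\sqrt k.\tag{14}$$

Every outcome $H'+Y'$ lies in $\mathcal K^{n,r}$, and $\mathbb EH'=\bar H$. By (13) and (14),
$$\operatorname{dist}(\bar H+\bar Y,\mathcal K^{n,r})\le15\varepsilon\sqrt k.$$
This completes the proof of Theorem 2, and hence of Theorem 1. ∎

### E. Relationship of the Proofs with Prior Work

Lee, Raghavendra and Steurer [6] introduced the method of deriving PSD rank bounds from sum-of-squares lower bounds. Exponential bounds were recently obtained for perfect matching by OpenAI [7] and for constraint satisfaction by Kothari and Lin [8]; see also [9].

Appendix B owes two ideas to [7]. Lemma 6 follows its coordinate-by-coordinate smoothing with a Frobenius norm potential, and we claim no novelty for that lemma. Our edge gadget is a bipartite adaptation of its cells with terminals. The bipartite form lets all but $O(t)$ bins hold a single item, which produces the factor $\log(2n/k)$. We also replace its single parity obstruction by a system with linearly many violations. This allows the bound to survive an error proportional to $\sqrt s$.

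Encoding equations in digits is classical, and it was used for subset-sum and knapsack polytopes in [18, 19]. Appendix C distributes the digits over many bins, which produces the factor $s$ in front of $\log(1/\varepsilon)$ when $r\le k$.

The contributions of this paper are the stable transfer to NSOMs in Lemmas 1 and 2, the two packing constructions, and the approximate descriptions in Theorem 2.

## References

[1] J. Liu, Y. Liu, W.-K. Ma, M. Shao and A. M.-C. So, "Extreme point pursuit—Part I: A framework for constant modulus optimization," arXiv:2403.06506, 2024.

[2] J. Liu, Y. Liu, W.-K. Ma, M. Shao and A. M.-C. So, "Extreme point pursuit—Part II: Further error bound analysis and applications," arXiv:2403.06513, 2024.

[3] B. Jiang, X. Meng, Z. Wen and X. Chen, "An exact penalty approach for optimization with nonnegative orthogonality constraints," *Math. Program.*, 2023.

[4] X. Chen, Y. He and Z. Zhang, "Tight error bounds for the sign-constrained Stiefel manifold," arXiv:2210.05164.

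[5] L. Wang, X. Liu and X. Chen, "A support-set algorithm for optimization problems with nonnegative and orthogonal constraints," arXiv:2511.03443, 2025.

[6] J. R. Lee, P. Raghavendra and D. Steurer, "Lower bounds on the size of semidefinite programming relaxations," *STOC*, 2015.

[7] OpenAI, "Exponential PSD rank of positively shifted matching matrices," preprint, github.com/openai/math, October 2026.

[8] P. K. Kothari and A. D. Lin, "Exponential lower bounds on semidefinite programming relaxations for CSPs," arXiv:2612.02300, 2026.

[9] "Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence," arXiv:2612.35578, 2026.

[10] J. Gouveia, P. A. Parrilo and R. R. Thomas, "Lifts of convex sets and cone factorizations," *Math. Oper. Res.*, 2013.

[11] J. Briët, D. Dadush and S. Pokutta, "On the existence of 0/1 polytopes with high semidefinite extension complexity," *Math. Program.*, 2015.

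[12] D. Grigoriev, "Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity," *Theoret. Comput. Sci.*, 2001.

[13] G. Schoenebeck, "Linear level Lasserre lower bounds for certain k-CSPs," *FOCS*, 2008.

[14] A. Ben-Tal and A. Nemirovski, *Lectures on Modern Convex Optimization*, SIAM, 2001.

[15] R. K. Martin, R. L. Rardin and B. A. Campbell, "Polyhedral characterization of discrete dynamic programming," *Oper. Res.*, 1990.

[16] N. Alon, R. Yuster and U. Zwick, "Color-coding," *J. ACM*, 1995.

[17] J. L. Carter and M. N. Wegman, "Universal classes of hash functions," *J. Comput. Syst. Sci.*, 1979.

[18] D. Avis and H. R. Tiwary, "On the extension complexity of combinatorial polytopes," *Math. Program.*, 2015.

[19] S. Pokutta and M. Van Vyve, "A note on the extension complexity of the knapsack polytope," *Oper. Res. Lett.*, 2013.

[20] P. Diaconis, *Group Representations in Probability and Statistics*, IMS, 1988.

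[21] R. T. Powers and E. Størmer, "Free states of the canonical anticommutation relations," *Comm. Math. Phys.*, 1970.

[22] E. Altman, *Constrained Markov Decision Processes*, Chapman & Hall/CRC, 1999.
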